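\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\DPS}{\mathrm{DPS}}
\newcommand{\ora}[1]{\overrightarrow{#1}}
\DeclareMathOperator{\trace}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Bias of Diffusion Posterior Sampling:\\ A Short Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion Posterior Sampling (DPS) does not return the posterior, even when the prior score is exact. Porteous, Parulekar, Motsch, Shakkottai and Delgadino gave two Feynman--Kac formulas for the resulting density ratio, and derived them by comparing parabolic equations. We give a short proof that uses no PDE. Along the unguided sampler the denoiser is a martingale $M$, and guidance by a reward $R_y$ is the Girsanov change of measure generated by $\int\nabla R_y(M)\cdot dM$. It\^o's formula for $R_y(M)$ evaluates the density on path space, and both formulas follow by conditioning on the output. The proof applies to an arbitrary prior and to any $C^2$ reward for which the normalizing constants are finite.
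\end{abstract}

\section{Introduction}

A diffusion model trained on a prior $\rho_*$ \citep{song2021} can be steered at inference time toward a posterior $\mu_y\propto e^{R_y}\rho_*$, where $R_y$ is a log-likelihood or a reward. \emph{Diffusion Posterior Sampling} (DPS) \citep{chung2023} does so by adding the gradient of $R_y\circ\hat x_t$ to the score, where $\hat x_t$ is the conditional mean of the clean sample given the noisy one. The method needs no further training, but its output law is in general not $\mu_y$.

The main theorem of \citet[Theorem~1]{porteous2026} identifies the error exactly. It writes the ratio of the posterior to the output law as an expectation over DPS trajectories, and writes the reciprocal as an expectation over noising trajectories. Their proof, the only one we know, goes through five lemmas (their Lemmas~2--6). These establish a Feynman--Kac formula for ratios of parabolic solutions, derive the equation of a tilted density, simplify its reaction term with a backward equation for $\hat x_t$, and then obtain the two representations by separate arguments.

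\textbf{Contributions.} We reprove this theorem by working with trajectories throughout.

\textbf{(i) One identity for both formulas.} We compute the density of the DPS path law with respect to the noising process started at $\mu_y$ (Theorem~\ref{thm:main}). The two representations are the conditional expectations of this density and of its reciprocal. The reaction term comes from a single use of It\^o's formula for $R_y$ along a martingale, so we never compute the time derivative or the Laplacian of a density or of the denoiser.

\textbf{(ii) No growth or regularity conditions on the prior or the drift.} The argument runs directly up to zero noise. The prior need not have a density or any moments, and the derivatives of the reward may grow at any rate.

\section{Background and Related Work}\label{sec:background}

\textbf{Noising and denoising.} Fix a horizon $0<T<\infty$ and a probability measure $\rho_*$ on $\R^d$, and let $\gamma$ be the standard Gaussian density. Noise is added by the Ornstein--Uhlenbeck (OU) process
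\[
dX_t=-X_t\,dt+\sqrt2\,dB_t .
\]
For $X_0\sim\rho_*$ and $t>0$, let $\rho_t$ be the density of $X_t$. Let $Y$ be the coordinate process on $\Omega=C([0,T];\R^d)$, with natural filtration $(\F_s)$, and write $\PP_\pi$ for the law of the reversed path $(X_{T-s})_{s\le T}$ when $X_0\sim\pi$. Thus $Y_T\sim\pi$ under $\PP_\pi$. Under $\PP_{\rho_*}$ there is an $(\F_s)$-Brownian motion $B$ such that
\begin{equation}\label{eq:reverse}
dY_s=\big(Y_s+2\nabla\log\rho_{T-s}(Y_s)\big)\,ds+\sqrt2\,dB_s,\qquad s<T.
\end{equation}
This is the usual denoising SDE \citep{anderson1982,haussmann1986}. Appendix~\ref{app:OU} recalls why it holds for every prior.

\textbf{Tweedie's identities.} By Bayes' rule, the law of $X_0$ given $X_t=x$ is proportional to
\begin{equation}\label{eq:bayes}
\exp\Big(-\frac{\|z-e^tx\|^2}{2(e^{2t}-1)}\Big)\,\rho_*(dz).
\end{equation}
Let $\hat x_t(x)$ and $\Sigma_t(x)$ be its mean and covariance, and set $\hat x_0(x)=x$. The Gaussian factor allows differentiation under the integral, so $\rho_t(x)>0$ and $\hat x_t(x)$ are smooth on $(0,\infty)\times\R^d$. The exponent has $x$-gradient $(z-e^tx)/(e^t-e^{-t})$, which gives the standard identities \citep{efron2011}
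\begin{equation}\label{eq:tweedie}
\hat x_t(x)=e^tx+(e^t-e^{-t})\nabla\log\rho_t(x),
\qquad
J_t(x)\coloneqq\nabla\hat x_t(x)=\frac{\Sigma_t(x)}{e^t-e^{-t}}.
\end{equation}
In particular, $J_t$ is symmetric.

\textbf{Change of measure.} We use Girsanov's theorem in its textbook form \citep[Theorem~3.5.1]{karatzas1991}. Let $B$ be a Brownian motion under $\PP$ and let $N=\int\theta\cdot dB$. If $\Ec=\exp(N-\frac12\langle N\rangle)$ is a martingale on $[0,S]$, then $B-\int\theta\,ds$ is a Brownian motion on $[0,S]$ under $\Ec_S\,\PP$.

\textbf{Weights for guided diffusions.} Importance weights that correct guidance are well known, in discrete time \citep{wu2023}, in Feynman--Kac form \citep{skreta2025}, and as densities on path space \citep{he2025,subedi2026}. Two works are especially close to our method. \citet{crafts2026} derive path-space weights for controlled samplers, with DPS as an example, in a setting of Lipschitz drifts with linear growth. \citet{wang2026} give the Girsanov weight for a general guidance potential and show that its conditional growth rate is the Feynman--Kac potential. That potential involves the time derivative and the Laplacian of the log-tilt, and evaluating it at $R_y\circ\hat x_t$ is the calculation of \citet[Lemma~4]{porteous2026}. We also use Girsanov's theorem, but we integrate against the denoiser, which removes this calculation and also supplies the integrability that the theorem requires.

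\textbf{The denoiser as a martingale.} That the posterior mean is a martingale whose diffusion coefficient is a multiple of the posterior covariance is a basic fact of nonlinear filtering and of stochastic localization \citep{eldan2013}. See \citet{montanari2023} and \citet{benton2024} for its use in diffusion models. Its PDE form is the backward equation behind the cancellation in \citet{porteous2026}. Our other devices are classical too: removing a stochastic integral of a gradient by It\^o's formula, changing measure up to an exit time \citep{mckean1969}, and the Jensen argument for exponentials of BMO martingales \citep[Theorem~2.3]{kazamaki1994}, which we reproduce where it is needed.

\section{The Bias of DPS via the Denoiser Martingale}\label{sec:bias}

\textbf{The sampler.} Let $R_y\in C^2(\R^d)$. In continuous time, DPS is the equation
\begin{equation}\label{eq:DPS}
dY_s=\Big(Y_s+2\nabla\log\rho_{T-s}(Y_s)+2J_{T-s}(Y_s)\,\nabla R_y\big(\hat x_{T-s}(Y_s)\big)\Big)ds+\sqrt2\,dB_s,
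\qquad Y_0\sim\gamma .
\end{equation}
The drift and its spatial derivative are continuous on $[0,T)\times\R^d$, so there is a pathwise unique maximal strong solution. For Borel $A\subset\Omega$, let $\QQ(A)$ be the probability that this solution extends to a continuous path on $[0,T]$ that lies in $A$. Let $\nu_y^{\DPS}$ be the image of $\QQ$ under $Y_T$. If \eqref{eq:DPS} has a solution on $[0,T]$, as \citet{porteous2026} presuppose, these are its path law and its terminal law. Otherwise they have mass less than one, and everything below still holds.

\textbf{The surrogate and the reaction term.} Following \citet{porteous2026}, set
\[
Z_t=\int e^{R_y\circ\hat x_t}\,d\rho_t,\qquad
\ora\mu^{\DPS}_t=\frac{e^{R_y\circ\hat x_t}\rho_t}{Z_t},\qquad
c_{\DPS}(t,x)=-q(t,x)-\frac{d}{dt}\log Z_t,
\]
where $\rho_0=\rho_*$ and
\begin{equation}\label{eq:q}
q(t,\cdot)=\trace\big(J_t\,D^2R_y(\hat x_t)\,J_t\big)+\big\|J_t\nabla R_y(\hat x_t)\big\|^2 .
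\end{equation}
Substituting \eqref{eq:tweedie} gives their expression in terms of $\Sigma_t$. The posterior is $\mu_y=e^{R_y}\rho_*/Z_0$. The last term of $c_{\DPS}$ enters only through its integral over $[0,T]$, which we always read as $\log(Z_T/Z_0)$. No condition on the intermediate values of $Z_t$ is then needed.

\begin{theorem}\label{thm:main}
Let $\rho_*$ be any probability measure on $\R^d$, and let $R_y\in C^2(\R^d)$ satisfy $Z_0,Z_T<\infty$. Then
\begin{equation}\label{eq:path}
\QQ=W\,\PP_{\mu_y},\qquad
W\coloneqq\frac{\gamma(Y_0)}{\ora\mu^{\DPS}_T(Y_0)}\exp\Big(\int_0^Tc_{\DPS}(T-s,Y_s)\,ds\Big),
\end{equation}
and the integral is almost surely well defined and finite. Consequently $\mu_y=\omega\,\nu_y^{\DPS}$ for a weight $0<\omega<\infty$, so weighting the output of DPS by $\omega$ gives exactly $\mu_y$. For $\mu_y$-almost every $x$, this weight has the following two representations.
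\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Backward path.}
\[
\omega(x)=\E_{\QQ}\bigg[\frac{\ora\mu^{\DPS}_T(Y_0)}{\gamma(Y_0)}\exp\Big(-\int_0^Tc_{\DPS}(T-s,Y_s)\,ds\Big)\,\bigg|\,Y_T=x\bigg].
\]
\item[\textnormal{(ii)}] \textbf{Forward path.}
\[
\frac1{\omega(x)}=\E_{X\sim\mathrm{OU}}\bigg[\frac{\gamma(X_T)}{\ora\mu^{\DPS}_T(X_T)}\exp\Big(\int_0^Tc_{\DPS}(t,X_t)\,dt\Big)\,\bigg|\,X_0=x\bigg].
\]
\end{enumerate}
Given the reward, both functionals are determined by the prior score and its Jacobian.
\end{theorem}

The assertions from ``Consequently'' onward are Theorem~1 of \citet{porteous2026}. The proof is in Appendix~\ref{app:proof}.

\paragraph{Discussion of Theorem~\ref{thm:main}.}
Put $M_s=\hat x_{T-s}(Y_s)$ and $N=\int\nabla R_y(M)\cdot dM$. Exact tilting would add $R_y(M_T)$ to the log-weight of an unguided path, while DPS adds $N_T-\frac12\langle N\rangle_T$. Apart from the initial value $R_y(M_0)$, the two differ by the It\^o correction for $R_y(M)$ and by $\frac12\langle N\rangle_T$. These are the time integrals of the two terms in \eqref{eq:q}.

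The Feynman--Kac lemma of \citet[Lemma~2]{porteous2026} assumes drifts of linear growth and a one-sided bound on the reaction term. Such bounds can degenerate at zero noise. For example, if $\rho_*$ is uniform on $\{-1,1\}$ and $R_y(x)=-x^2/2$, then $q(t,0)=-(e^t-e^{-t})^{-2}$. In our proof the path integral converges simply because a continuous martingale has finite quadratic variation.

\begin{remark}[Every $x$]
A ratio of densities is in general defined only almost everywhere. Suppose, as in the classical Feynman--Kac setting, that $q$ is continuous and bounded below on $[0,T]\times\R^d$ and that $\gamma/\ora\mu_T^{\DPS}\le Ce^{\lambda\|x\|^2}$ with $2\lambda(1-e^{-2T})<1$. The OU path from $x$ is $e^{-t}x$ plus the OU path from $0$, so the right side of (ii) is finite, positive and continuous in $x$ by dominated convergence. Hence (ii) holds at every $x$ for the continuous version of $\omega$. So does (i), with the conditional laws $\QQ(\,\cdot\mid Y_T=x)=\omega(x)W\,\PP_{\delta_x}$ supplied by \eqref{eq:path}.
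\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Anderson(1982)]{anderson1982}
B.~D.~O. Anderson. Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12:313--326, 1982.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024. arXiv:2308.03686.

\bibitem[Chung et~al.(2023)]{chung2023}
H.~Chung, J.~Kim, M.~T. McCann, M.~L. Klasky, and J.~C. Ye. Diffusion posterior sampling for general noisy inverse problems. In \emph{ICLR}, 2023.

\bibitem[Efron(2011)]{efron2011}
B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106:1602--1614, 2011.

\bibitem[Eldan(2013)]{eldan2013}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.

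\bibitem[F\"ollmer(1985)]{follmer1985}
H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem[Haussmann and Pardoux(1986)]{haussmann1986}
U.~G. Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14:1188--1205, 1986.

\bibitem[He et~al.(2025)]{he2025}
J.~He, J.~M. Hern\'andez-Lobato, Y.~Du, and F.~Vargas. RNE: plug-and-play diffusion inference-time control and energy-based training. arXiv:2506.05668, 2025.

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.

\bibitem[Kazamaki(1994)]{kazamaki1994}
N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem[McKean(1969)]{mckean1969}
H.~P. McKean. \emph{Stochastic Integrals}. Academic Press, 1969.

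\bibitem[Montanari(2023)]{montanari2023}
A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

\bibitem[Porteous et~al.(2026)]{porteous2026}
W.~Porteous, A.~Parulekar, S.~Motsch, S.~Shakkottai, and M.~G. Delgadino. Diffusion-based posterior sampling: A Feynman--Kac analysis of bias and stability. arXiv:2605.06538, 2026.

\bibitem[Scope~Crafts et~al.(2026)]{crafts2026}
E.~Scope~Crafts, U.~Villa, S.~Mowlavi, Y.~Ma, H.~Mansour, and W.~H. Ali. A stabilized path-space approach to diffusion-based posterior sampling. arXiv:2606.12710, 2026.

\bibitem[Skreta et~al.(2025)]{skreta2025}
M.~Skreta et~al. Feynman--Kac correctors in diffusion: Annealing, guidance, and product of experts. arXiv:2503.02819, 2025.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

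\bibitem[Subedi et~al.(2026)]{subedi2026}
A.~Subedi, T.~Reichelt, C.~Williams, P.~Stier, Y.~W. Teh, and S.~Syed. Steering diffusion models to rare events with sequential Monte Carlo. arXiv:2610.08652, 2026.

\bibitem[Wang et~al.(2026)]{wang2026}
C.~Wang, W.~Wang, Y.~Ren, J.~Blanchet, and Y.~Lu. Simple approximation and derivative free inference-time scaling for diffusion models via sequential Monte Carlo on path measures. arXiv:2605.17850, 2026.

\bibitem[Wu et~al.(2023)]{wu2023}
L.~Wu, B.~L. Trippe, C.~A. Naesseth, D.~M. Blei, and J.~P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Two Facts on the OU Process}\label{app:OU}

This appendix is included so that nothing has to be assumed about the prior.

\textbf{The denoising SDE.} We recall the standard derivation of \eqref{eq:reverse} from a reversible reference process, an idea that goes back at least to \citet{follmer1985}. The stationary OU process is centered Gaussian with covariance $e^{-|t-t'|}I$, hence reversible. So under $\PP_\gamma$ we have $dY=-Y\,ds+\sqrt2\,dB^0$ for a Brownian motion $B^0$. For $s<T$, the Markov property of $X$ at time $T-s$ shows that $\PP_{\rho_*}$ has density $F_s=(\rho_{T-s}/\gamma)(Y_s)$ with respect to $\PP_\gamma$ on $\F_s$. A density process is a martingale, so its It\^o expansion has no drift:
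\[
dF_s=\sqrt2\,F_s\,\nabla\log(\rho_{T-s}/\gamma)(Y_s)\cdot dB^0_s .
\]
Girsanov's theorem on each $[0,S]$, $S<T$, turns the drift $-x$ into $-x+2\nabla\log(\rho_{T-s}/\gamma)=x+2\nabla\log\rho_{T-s}$.

\begin{lemma}[Linear growth of the denoiser]\label{lem:growth}
There is $C<\infty$ such that, for all $t\in(0,T]$ and $x\in\R^d$,
\[
\|\hat x_t(x)\|\le\E\big[\|X_0\|\bigm|X_t=x\big]\le C(1+\|x\|).
\]
\end{lemma}

\begin{proof}
Choose $r\ge e^T$ with $\rho_*(\|z\|\le r)\ge\frac12$. Put $a=r+e^t\|x\|$ and $w(u)=\exp\big(-u^2/(2(e^{2t}-1))\big)$. The measure \eqref{eq:bayes} has mass at least $w(a)/2$, and $uw(u)$ decreases on $[a,\infty)$ because $a^2\ge e^{2t}-1$. Splitting according to whether $\|X_0-e^tx\|\le a$ gives
\[
\E\big[\|X_0-e^tx\|\bigm|X_t=x\big]\le a+\frac{a\,w(a)}{w(a)/2}=3a .
\]
Hence $\E[\|X_0\|\mid X_t=x]\le3r+4e^T\|x\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

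Step~1 shows that the denoiser is a martingale. Step~2 evaluates the stochastic exponential that it defines with the reward. Step~3 identifies this exponential as the density of DPS, and the theorem follows by conditioning. We work under the law of the unguided sampler,
\[
\PP\coloneqq\frac{\gamma(Y_0)}{\rho_T(Y_0)}\,\PP_{\rho_*},
\]
with the usual augmentation of the filtration. Under $\PP$ we have $Y_0\sim\gamma$. Since the density is $\F_0$-measurable, \eqref{eq:reverse} still holds and conditional laws given $\F_s$ are unchanged. We abbreviate $M_s=\hat x_{T-s}(Y_s)$ and $J=J_{T-s}(Y_s)$.

\subsection{Step 1: The denoiser is a martingale}

By the Markov property, for $s<T$ the law of $Y_T$ given $\F_s$ is \eqref{eq:bayes}, normalized, at $(t,x)=(T-s,Y_s)$. Taking $s=0$, Lemma~\ref{lem:growth} shows that $Y_T$ is $\PP$-integrable. Hence
\[
M_s=\E_\PP[Y_T\mid\F_s].
\]
As $Y_T=\lim_{s\uparrow T}Y_s$ is measurable with respect to $\sigma(\bigcup_{s<T}\F_s)$, L\'evy's convergence theorem gives $M_s\to Y_T=M_T$ almost surely. So $M$ is a continuous martingale on the closed interval $[0,T]$. The drift in its It\^o expansion must therefore vanish, which leaves
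\begin{equation}\label{eq:dM}
dM_s=\sqrt2\,J\,dB_s,\qquad 2\int_0^T\|J\|_F^2\,ds=\trace\langle M\rangle_T<\infty\quad\text{a.s.}
\end{equation}

\subsection{Step 2: It\^o's formula gives the reaction term}

Define
\[
N_s=\int_0^s\nabla R_y(M)\cdot dM=\int_0^s\sqrt2\,J\nabla R_y(M)\cdot dB,\qquad
\Ec_s=\exp\big(N_s-\tfrac12\langle N\rangle_s\big).
\]
By \eqref{eq:dM} and It\^o's formula for $R_y(M)$,
\[
N_T=R_y(Y_T)-R_y(M_0)-\int_0^T\trace\big(J\,D^2R_y(M)\,J\big)\,ds,
\qquad
\tfrac12\langle N\rangle_T=\int_0^T\|J\nabla R_y(M)\|^2\,ds .
\]
Both integrals converge absolutely by \eqref{eq:dM}, since each path of $M$ is bounded. Their integrands add up to $q(T-s,Y_s)$, so
\[
\Ec_T=\frac{e^{R_y(Y_T)}/Z_0}{e^{R_y(\hat x_T(Y_0))}/Z_T}\,\exp\Big(\int_0^Tc_{\DPS}(T-s,Y_s)\,ds\Big).
\]
Multiply this by $\PP=(\gamma/\rho_T)(Y_0)\,\PP_{\rho_*}$. The denominator combines with $\rho_T(Y_0)$ to give $\ora\mu_T^{\DPS}(Y_0)$. The numerator changes the starting law of the OU process from $\rho_*$ to $\mu_y$, so it turns $\PP_{\rho_*}$ into $\PP_{\mu_y}$. Thus
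\begin{equation}\label{eq:EW}
\Ec_T\,\PP=W\,\PP_{\mu_y}.
\end{equation}
The measures $\PP$ and $\PP_{\mu_y}$ are equivalent, and $0<W<\infty$ almost surely under both.

\subsection{Step 3: Girsanov's theorem gives DPS}

We show that $\QQ=\Ec_T\,\PP$. The events $\Omega_n=\{\max_{s\le T}\|Y_s\|<n\}$ increase to $\Omega$, so it is enough to prove this on each of them. Fix $n$ and let $\tau=T\wedge\inf\{s:\|Y_s\|\ge n\}$.

First we check that $\Ec_{\cdot\wedge\tau}$ is a true martingale.\footnote{Under the standing assumption of \citet[Section~3]{porteous2026} that the tilt $e^{R_y\circ\hat x_t}$ is $C^{1,2}$ up to $t=0$, the integrand $J\nabla R_y(M)$ is bounded before $\tau$, and this paragraph can be replaced by Novikov's criterion.} Before time $\tau$ we have $\|M\|\le L\coloneqq C(1+n)$ by Lemma~\ref{lem:growth}, and hence $\|\nabla R_y(M)\|\le K$ for a constant $K$. For every stopping time $\sigma\le\tau$,
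\[
\E_\PP\big[\langle N\rangle_\tau-\langle N\rangle_\sigma\bigm|\F_\sigma\big]
\le K^2\,\E_\PP\big[\|M_\tau-M_\sigma\|^2\bigm|\F_\sigma\big]\le4K^2L^2 .
\]
In particular $N_{\cdot\wedge\tau}$ is a square-integrable martingale. As in \citet{kazamaki1994}, Jensen's inequality then gives $\E_\PP[\Ec_\tau/\Ec_\sigma\mid\F_\sigma]\ge e^{-2K^2L^2}$, that is, $\Ec_\sigma\le e^{2K^2L^2}\,\E_\PP[\Ec_\tau\mid\F_\sigma]$. Since $\E_\PP\,\Ec_\tau\le1$ by Fatou's lemma, the variables $\Ec_\sigma$ are uniformly integrable, and the local martingale $\Ec_{\cdot\wedge\tau}$ is a martingale.

Under the probability measure $\Ec_\tau\PP$ we therefore still have $Y_0\sim\gamma$, and by Girsanov's theorem
\[
B'_s=B_s-\int_0^{s\wedge\tau}\sqrt2\,J\nabla R_y(M)\,du
\]
is a Brownian motion. Substituting into \eqref{eq:reverse} shows that $Y$ solves \eqref{eq:DPS}, driven by $B'$, until time $\tau$. By pathwise uniqueness, $Y$ agrees until $\tau$ with the maximal solution built from $(Y_0,B')$. So if either of the two paths lies in $\Omega_n$, they coincide. Since $\tau=T$ on $\Omega_n$, we obtain $\QQ(A)=\E_\PP[\Ec_T\mathbf 1_A]$ for every Borel $A\subset\Omega_n$. Hence $\QQ=\Ec_T\,\PP$, and \eqref{eq:EW} proves \eqref{eq:path}.

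\subsection{Conclusion: Conditioning on the output}

We have $\PP_{\mu_y}=W^{-1}\QQ$ and $\QQ=W\,\PP_{\mu_y}$. Taking the law of $Y_T$ in each identity, and using $\PP_{\mu_y}=\int\PP_{\delta_x}\,\mu_y(dx)$ in the second, gives
\[
\mu_y(dx)=\E_\QQ\big[W^{-1}\bigm|Y_T=x\big]\,\nu_y^{\DPS}(dx),
\qquad
\nu_y^{\DPS}(dx)=\E_{\PP_{\delta_x}}[W]\,\mu_y(dx).
\]
The two measures are thus equivalent, and the two densities are reciprocal almost everywhere. The first is (i). The second is (ii), because under $\PP_{\delta_x}$ the path $X_t=Y_{T-t}$ is the OU process started at $x$.

Finally, \eqref{eq:tweedie} expresses $\hat x_t$ and $J_t$, and hence $q$, through the score, its Jacobian and the reward. Also $\log\rho_T(x)-\log\rho_T(0)=\int_0^1x\cdot\nabla\log\rho_T(ux)\,du$. This determines $W$ up to the constant factor $Z_0/\rho_T(0)$, which is fixed by $\int W^{-1}\,d\QQ=1$. \qed

\end{document}
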